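\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of a Corrected Convergence Bound for\\
Regularized Wasserstein Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Wasserstein estimators can be computed by a stochastic dual
ascent that changes two coordinates per step. Ballu, Berthet and Bach
introduced this method and stated a bound of order $(\log t)/t$ on its
Kullback-Leibler error. We show that their theorem is false as printed:
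the bound depends on the unit of cost, and the iterates can overshoot.
We then give a short, self-contained proof of a corrected theorem. The
correction caps the early stepsizes and continues the exponential
linearly outside the range of the solution, which changes neither the
target nor the complexity of a step. The proof expands a square, in which
the Kullback-Leibler error appears directly, and sums over time. The
resulting bound implies the printed inequality, at all times and for all
admissible regularization parameters, once the range of the cost is at
least $1/30$.
\end{abstract}

\section{Introduction}

Optimal transport compares two probability measures through the cheapest
way of coupling them. Its entropic version \citep{cuturi} is, for finitely
supported measures and a cost matrix $C$,
\[
\OT_\eps(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}
\langle C,\pi\rangle+\eps\KL(\pi,\mu\otimes\nu),
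\]
where $\Pi(\mu,\nu)$ is the set of couplings. Minimizing a transport cost
in $\nu$ is a way of fitting a model to data \citep{bassetti}.

\citet{bbb}, hereafter BBB, study the minimizer $\nu^*$ of
$\OT_\eps(\mu,\nu)+\eta\KL(\nu,\beta)$, for a prior $\beta$ and
$\eta>\eps$. Their main result (Theorem~5.1 of the arXiv version, to which
we refer throughout) concerns the estimator $\nu^t$ returned after $t$
steps of stochastic dual ascent with stepsize $1/(\lambda t)$. With
constants $m$ and $\lambda$ recalled below, it reads
\begin{equation}\label{printed}
\E[\KL(\nu^*,\nu^t)]\le
34\,\frac{e^{2m}}{(\eta-\eps)\lambda^2}\,\frac{1+\log t}{t}.
\end{equation}
Their argument has four parts: strong concavity of the dual function, a
moment bound along the trajectory, a Taylor estimate that converts the
dual gap into a divergence, and the last-iterate theorem of \citet{sz}.
We know of no other proof. Related guarantees exist for stochastic methods
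on semi-dual problems \citep{genevay,bercu,genans} and for damped Sinkhorn
iterations \citep{cv}, whose steps cost at least the size of a support.

Inequality \eqref{printed} cannot be proved as stated. No estimator based
on samples satisfies it in every unit of cost, and the algorithm of BBB
violates it even when $\eps$ and the range of $C$ both equal $1$
(Section~\ref{sec:counter}). A true version therefore needs both a
normalization and a change to the algorithm.

In this work, we add two safeguards to the algorithm and prove
\[
\E[\KL(\nu^*,\nu^t)]\le
\frac{3}{(\eta-\eps)\,p\,\lambda}\,\frac{2+\log t}{t},
\]
where $p$ is the smallest weight of $\mu$ and $\beta$. This bound does not
depend on the unit of cost, and it implies \eqref{printed} when the range
of $C$ is at least $1/30$. A single one-step inequality replaces the four
parts above. The proof uses no Hessian, no moment bound along the
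trajectory and no external convergence theorem, and it treats both models
of BBB at once.

The ingredients have precedents. The telescoping sums are those of
\citet{hak} and \citet{zinkevich}, and measuring the noise at the optimum
follows \citet{bm}. The bounds on the potentials, and the curvature they
give, are standard and appear in BBB and in \citet{rs}.
\citet[Lemma~1]{cv} observed that a dual gap controls the divergence with
no loss from strong convexity, and we use a first-order form of this idea.
Continuing a function outside a range known to contain the solution is the
device behind the pseudo-logarithm of \citet{owen}. A different,
approximate surrogate for exponential objectives is studied by
\citet{gladin}.

\section{Problem Description}

\paragraph{Definitions.}
Let $\mu\in\R^I$, $\beta\in\R^J$ and $w\in\R^K$ be probability vectors
with positive entries. Let $M$ be a $J\times K$ matrix with no zero row,
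whose columns are probability vectors. Fix $C\in\R^{I\times J}$ and
$\eta>\eps>0$, and put $\tau=\eta-\eps$. We consider the problem
\begin{equation}\label{problem}
\min_{\theta\in\Delta_K}\ \OT_\eps(\mu,M\theta)+\eps\KL(M\theta,\beta)
+\tau\KL(\theta,w)
\end{equation}
over the simplex. We write $\theta^*$ for its solution, $\nu^*=M\theta^*$
and $f^*_j=\nu^*_j/\beta_j$.

\begin{rem}
For $M=\mathrm{Id}$ and $w=\beta$, the objective is
$\OT_\eps(\mu,\nu)+\eta\KL(\nu,\beta)$. This is the \emph{simple case},
treated by Algorithm~1 of BBB. Their Algorithm~2, for \emph{mixture
models}, corresponds to $w\propto M^\dagger\beta$. They display its
penalty as $\eta\KL(\theta,M^\dagger\beta)$, but the dual that it ascends,
whose solution is the target in their proof, is the dual of
\eqref{problem}.
\end{rem}

\paragraph{Constants.}
As in BBB, let $R_C=\max C-\min C$ and $m=\max_j|\log f_j^*|$, and set
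\[
B=\eps m+2R_C,\qquad p=\min_{i,j}\{\mu_i,\beta_j\},\qquad
\lambda=\frac p\eps\,e^{-B/\eps}.
\]
We also write $L=B/\eps$ and $U=\min\{e^L,1/p\}$. The starting point of
BBB is the vector $z^0\in\R^I\times\R^J$ with all coordinates equal to
$(\min C-\eps m)/2$.

\section{Dual formulations}

To dual variables $z=(a,b)\in\R^I\times\R^J$ we associate
\[
x_{ij}(z)=\frac{a_i+b_j-C_{ij}}{\eps},\qquad
\theta_k(b)=\frac{w_k\,e^{-(M^Tb)_k/\tau}}{Z(b)},\qquad
\nu(b)=M\theta(b),
\]
where $Z(b)$ is the normalizing sum. These quantities are unchanged by the
translations $(a,b)\mapsto(a+c\mathbf 1,b-c\mathbf 1)$. We measure the
error by
\[
H(b):=\KL(\theta^*,\theta(b))
=\KL(\theta^*,w)+\langle\nu^*,b\rangle/\tau+\log Z(b).
\]
The function $H$ is convex, as $\log Z$ is a log-sum-exp. Differentiation
and the log-sum inequality give, respectively,
\begin{equation}\label{H}
\tau\nabla H(b)=\nu^*-\nu(b),\qquad \KL(\nu^*,\nu(b))\le H(b).
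\end{equation}
From duality we need only the following optimality conditions, proved in
the appendix.

\begin{prop}\label{prop:opt}
There is $z^*=(a^*,b^*)$ with $\theta(b^*)=\theta^*$ such that, with
$D^*_{ij}=e^{x_{ij}(z^*)}$:
\begin{enumerate}
\item $\sum_j\beta_jD^*_{ij}=1$ for all $i$, and
$\sum_i\mu_iD^*_{ij}=f_j^*$ for all $j$;
\item $e^{-L}\le D^*_{ij}\le U$ for all $i,j$;
\item $\|z^0-z^*\|^2\le 2B^2/p\le 3\eps/(2\lambda)$.
\end{enumerate}
\end{prop}

We denote by $d(z)$ the Euclidean distance from $z$ to the line of
translates of $z^*$.

\section{Stochastic Optimization Methods}

Starting from $z^0$, step $t\ge1$ draws a fresh pair
$(i,j)\sim\mu\otimes\beta$ and sets $z^t=z^{t-1}+\gamma_tG(z^{t-1})$,
where
\[
G(z)=\big((1-D_{ij})e_i,\ (f_j-D_{ij})e_j\big),\qquad
D_{ij}=\phi(x_{ij}(z)),\quad f_j=\frac{\nu_j(b)}{\beta_j}.
\]
Stopped at step $t$, the algorithm returns $\nu^t=\nu(\bar b^t)$, with
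$\bar b^t=\frac1t\sum_{s=1}^tb^s$. The method of BBB is the case
$\phi=\exp$.

\paragraph{Safeguards.}
BBB report overflows in their experiments, and suggest capping either the
dual variables or the stepsize. We use a version of each remedy. First, we
keep $\gamma_t\le\eps p/4$. Second, writing $[x]$ for the point of
$[-L,\log U]$ nearest to $x$, we take
\[
\phi(x)=e^{[x]}+e^{-L}(x-[x]).
\]
Thus $G$ is the stochastic gradient of BBB whenever the sampled exponent
lies in $[-L,\log U]$. By Proposition~\ref{prop:opt},
\begin{equation}\label{slopes}
\phi(x_{ij}(z^*))=D^*_{ij},\qquad
e^{-L}\le\frac{\phi(x)-\phi(x')}{x-x'}\le\frac1p\quad(x\ne x').
\end{equation}
The safeguards involve only the constants that already enter the stepsize
$1/(\lambda t)$.

\paragraph{Complexity.}
As in BBB, a step costs $O(1)$ in the simple case, by updating one term of
$Z(b)$, and $O(K)$ for mixtures, by updating $M^Tb$. The average costs
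$O(1)$ more per step: when $b_j$ changes, its old value times the number
of steps it was held is added to a running sum.

\section{Results}

\subsection{Convergence bounds}

The following bounds hold for the safeguarded algorithm, in both models
and for every $t\ge1$. The first is the corrected main theorem. The second
is the counterpart of Theorem~5.2 of BBB.

\begin{thm}\label{thm1}
For $\gamma_t=\min\{1/(\lambda t),\,\eps p/4\}$, we have
\[
\E[\KL(\nu^*,\nu^t)]\le\frac{3}{\tau p\lambda}\,\frac{2+\log t}{t}.
\]
In particular, \eqref{printed} holds if $\eps e^{B/\eps}\ge3/17$, and so
for all $\eta>\eps>0$ if $R_C\ge1/30$.
\end{thm}

\begin{thm}\label{thm2}
For $\gamma_t=\min\{c_0\eps/\sqrt t,\,\eps p/4\}$ with $0<c_0\le B/\eps$,
we have
\[
\E[\KL(\nu^*,\nu^t)]\le\frac{6B^2}{\tau p}\,\frac{2+\log t}{t\gamma_t}.
\]
\end{thm}

Both follow from one lemma, which is proved in the appendix by expanding a
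square.

\begin{lem}\label{lem:step}
For every $z=(a,b)$ and $0<\gamma\le\eps p/4$,
\[
\E\big[d(z+\gamma G(z))^2\big]\le
(1-\gamma\lambda)\,d(z)^2-2\gamma\tau H(b)+6\gamma^2/p.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $\delta_s=\E[d(z^s)^2]$ and $\gamma_0=\eps p/4$. Since
$1/\gamma_{s+1}-\lambda\le1/\gamma_s$, the lemma gives
\[
2\tau\,\E[H(b^s)]\le\frac{\delta_s}{\gamma_s}
-\frac{\delta_{s+1}}{\gamma_{s+1}}+\frac{6\gamma_{s+1}}{p}.
\]
We have $\delta_0/\gamma_0\le6/(p\lambda)$ by
Proposition~\ref{prop:opt}, and
$\lambda\sum_{s=1}^{t+1}\gamma_s\le\frac14+\log(t+1)\le1+\log t$. Summing
yields, for $1\le n\le t+1$,
\begin{equation}\label{sum}
\frac{\delta_n}{\gamma_n}+2\tau\sum_{s=0}^{n-1}\E[H(b^s)]
\le\frac{6(2+\log t)}{p\lambda}.
\end{equation}
By \eqref{H} and convexity,
$\KL(\nu^*,\nu^t)\le\frac1t\sum_{s=1}^tH(b^s)$, so $n=t+1$ gives the
bound. It implies \eqref{printed} when $6/p\le34/\lambda$, and
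$p/\lambda=\eps e^{B/\eps}\ge eB\ge2eR_C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
For $s\le t$, the lemma gives
$\delta_s\le\delta_0+\frac6p\sum_{r=1}^t\gamma_r^2\le(8+6\log t)B^2/p$.
Moreover $\gamma_{t+1}\ge\gamma_t/\sqrt2$ and
$\sum_{s=1}^t\gamma_{s+1}\le2c_0\eps\sqrt t\le2B^2/\gamma_t$. Using the
lemma again and summing by parts,
\[
2\tau\sum_{s=1}^t\E[H(b^s)]
\le\frac{\max_{s\le t}\delta_s}{\gamma_{t+1}}
+\frac6p\sum_{s=1}^t\gamma_{s+1}
\le\frac{12B^2(2+\log t)}{p\gamma_t}.
\]
Convexity finishes the proof as before.
\end{proof}

\begin{rem}
For the stepsize $c_0\eps/\sqrt t$ with $c_0\le Be^{-m}/\eps$, BBB state
\begin{equation}\label{printed2}
\E[\KL(\nu^*,\nu^t)]\le
\frac{2B^2e^m}{c_0\eps\tau\lambda}\,\frac{2+\log t}{\sqrt t}.
\end{equation}
Theorem~\ref{thm2} gives this when $\eps e^{B/\eps}\ge3$ (for instance
$R_C\ge1$) and the cap has become inactive, that is, $t\ge(4c_0/p)^2$.
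Remark~\ref{rem:nocap} covers all $t$ under a stronger normalization.
\end{rem}

The algorithms of BBB return the average, but their proof is written for
the last iterate. For completeness we also treat that reading. This uses
the argument of \citet{sz}, written out in the appendix, and plays no part
in the proofs above.

\begin{prop}\label{prop:last}
With the stepsize of Theorem~\ref{thm1},
\[
\E[\KL(\nu^*,\nu(b^t))]\le\frac{48\,U}{\tau p\lambda}\,\frac{1+\log t}{t}
\le\frac{48}{\eps\tau\lambda^2}\,\frac{1+\log t}{t}.
\]
Hence $\nu(b^t)$ satisfies \eqref{printed} if
$\eps\max\{1,pe^{B/\eps}\}\ge3/2$.
\end{prop}

Multiplying $(C,\eps,\eta)$ by a common factor changes none of $\nu^*$,
$\nu^t$ and $\nu(b^t)$. Every instance therefore meets all these
normalizations in a suitable unit of cost.

\subsection{Counterexamples}\label{sec:counter}

Both examples are in the simple case, with $I=J=2$, $\beta$ uniform,
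$\eta=2\eps$, and
$C=\left(\begin{smallmatrix}0&R\\R&0\end{smallmatrix}\right)$.

\paragraph{A normalization is necessary.}
Take $R=\eps$, and let $\mu$ be $(\frac23,\frac13)$ or
$(\frac13,\frac23)$. The two solutions $\nu^+,\nu^-$ are mirror images and
do not depend on $\eps$. They are distinct. Otherwise $\nu^+$ would be
uniform and $b^*$ constant, and Proposition~\ref{prop:opt} would give
$\nu_1^+=(2+e^{-1})/(3+3e^{-1})\neq\frac12$.

The two instances share $C,\eps,\eta,\beta,m,p,\lambda$, and each sequence
of $t$ draws from $\mu$ has probability at least $3^{-t}$ under both. For
any estimator computed from these constants and draws, the two expected
errors therefore sum to at least
\[
3^{-t}\min_\nu\big\{\KL(\nu^+,\nu)+\KL(\nu^-,\nu)\big\}>0.
\]
This number does not depend on $\eps$, whereas the right-hand sides of
\eqref{printed} and \eqref{printed2} are proportional to $\eps$. For each
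$t$, both inequalities thus fail when $\eps$ is small. The mismatch comes
from the proof of Lemma~5.4 of BBB, where the Hessian of the divergence
should carry $\tau^{-2}$ in place of $\tau^{-1}$.

\paragraph{A change to the algorithm is necessary.}
Take $\eps=1$ and $\mu$ uniform, and run the algorithm without safeguards.
By symmetry $\nu^*=\beta$, so $m=0$, $z^0=0$ and $\lambda=e^{-2R}/2$. With
probability $1/16$, the first two draws are both $(1,2)$. The first step
then sets $a_1=b_2=\gamma_1(1-e^{-R})$, and the second uses
\[
D=\exp\big(2\gamma_1(1-e^{-R})-R\big).
\]
Since $f_2\le2$ and $\gamma_1/2\le\gamma_2\le\gamma_1$, after two steps
both $b_2$ and $\bar b_2$ are at most $3\gamma_1-\gamma_1D/4$, while
$b_1=\bar b_1=0$. For $b_1=0$ we have
$\KL(\nu^*,\nu(b))=\log\cosh(b_2/2)$. At $t=2$, the expected error of the
average and of the last iterate is thus at least
\[
\tfrac1{16}\big(\gamma_1(D-12)/8-\log2\big).
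\]
For $\gamma_t=1/(\lambda t)$ and $R=1$, this exceeds $10^6$, while the
right-hand side of \eqref{printed} is below $10^4$. As $R\to\infty$ it
grows doubly exponentially, against $O(e^{4R})$, so no other numerical
constant would do. For $\gamma_t=2R/\sqrt t$ it is of order $Re^{3R}$,
against $O(Re^{2R})$ in \eqref{printed2}. The example also contradicts the
moment bound in Lemma~5.3 of BBB.

\section{Conclusion}

The convergence theorem of BBB is false as printed. Its inequality holds
once the unit of cost is normalized and the ascent is safeguarded, and it
then follows from a single recursion on the distance to the dual
solutions. Since the divergence appears in this recursion, one of the two
exponentially large factors $1/\lambda$ is replaced by $1/p$. We have not
determined whether one safeguard alone would suffice.

\appendix
\section{Proofs of technical results}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
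For $\pi\in\Pi(\mu,\nu)$ we have
$\KL(\pi,\mu\otimes\nu)+\KL(\nu,\beta)=\KL(\pi,\mu\otimes\beta)$. So
\eqref{problem} minimizes the strictly convex function
\[
\langle C,\pi\rangle+\eps\KL(\pi,\mu\otimes\beta)+\tau\KL(\theta,w)
\]
over the polytope $\{\theta\in\Delta_K,\ \pi\in\Pi(\mu,M\theta)\}$. This
polytope contains a point with positive entries, and $x\log x$ has slope
$-\infty$ at $0$, so the minimizer has positive entries. Lagrange
multipliers $a^*,b^*$ for the two marginal constraints, with a constant
absorbed in $a^*$, give $\pi^*_{ij}=\mu_i\beta_jD^*_{ij}$ and
$\theta^*=\theta(b^*)$. The constraints are then item~1. They imply
$D^*_{ij}\le1/p$ and
\[
a_i^*=-\eps\log\sum_j\beta_je^{(b_j^*-C_{ij})/\eps},\qquad
b_j^*=\eps\log f_j^*-\eps\log\sum_i\mu_ie^{(a_i^*-C_{ij})/\eps}.
\]
Adding a constant to $C$ adds half of it to each coordinate of $z^0$ and
$z^*$, so we may assume $\min C=0$. By the first formula, the entries of
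$a^*$ differ by at most $R_C$. Translate $z^*$ so that
$\min_ia^*_i=\eps m/2$. Then
\[
|a_i^*-C_{ij}-\eps m/2|\le R_C,\qquad |b_j^*+\eps m/2|\le R_C+\eps m,
\]
the latter by the second formula. Adding gives $|x_{ij}(z^*)|\le L$, which
proves item~2. Each of the $I+J\le2/p$ coordinates of $z^*$ is within
$R_C+\eps m\le B$ of $-\eps m/2$. Item~3 follows, since
$L^2\le\frac34e^L$ and $\eps/\lambda=\eps^2e^L/p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Translate $z^*$ so that $\|z-z^*\|=d(z)$. Write $(u,v)=z-z^*$ and
$h=u_i+v_j$, drop the random indices from $D$ and $D^*$, and set
$A=\E[(D-D^*)h]$. By independence, with $\bar u=\E[u_i]$,
\[
\E[h^2]=\sum_i\mu_i(u_i-\bar u)^2+\sum_j\beta_j(v_j+\bar u)^2
\ge p\,d(z)^2.
\]
Since $x_{ij}(z)-x_{ij}(z^*)=h/\eps$, the slope bounds \eqref{slopes} give
\begin{equation}\label{A}
A\ge\frac\lambda p\,\E[h^2]\ge\lambda\,d(z)^2,\qquad
A\ge\eps p\,\E[(D-D^*)^2].
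\end{equation}
Item~1 of Proposition~\ref{prop:opt} gives $\E[D^*h]=\E[u_i+f_j^*v_j]$.
By \eqref{H}, the convexity of $H$ and $H(b^*)=0$,
\[
\E\langle G,z-z^*\rangle=\E[u_i+f_jv_j-Dh]
=-A-\tau\langle\nabla H(b),v\rangle\le-A-\tau H(b).
\]
The variables $f_j$ and $D^*$ lie in $[0,1/p]$ and have mean $1$, so their
second moments are at most $1/p$. Hence
\[
\E\|G\|^2\le2\,\E\big[(1-D^*)^2+(f_j-D^*)^2\big]+4\,\E[(D-D^*)^2]
\le\frac6p+\frac{4A}{\eps p}\le\frac6p+\frac A\gamma.
\]
Expanding the square,
\[
\E[d(z+\gamma G)^2]\le\E\|z-z^*+\gamma G\|^2
\le d(z)^2-\gamma A-2\gamma\tau H(b)+6\gamma^2/p,
\]
and $A\ge\lambda\,d(z)^2$ concludes.
\end{proof}

This completes the proofs of Theorems~\ref{thm1} and~\ref{thm2}.

\section{The last iterate}

\begin{proof}[Proof of Proposition~\ref{prop:last}]
We first bound the gradients, in the notation of the previous proof. With
$x=x_{ij}(z)$ and $x^*=x_{ij}(z^*)$, the number
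$D-\lambda h/p=e^{[x]}-e^{-L}([x]-x^*)$ lies between $e^{[x]}$ and $D^*$,
hence in $[0,U]$. Therefore
\begin{equation}\label{moment}
\E\|G(z)\|^2\le4U^2+2/p+4(\lambda/p)^2\,\E[h^2].
\end{equation}
We have $h^2\le2d(z)^2$, and Lemma~\ref{lem:step} gives
$\delta_s\le3\eps/(2\lambda)$ by induction. As $\eps\lambda\le p$, it
follows that $\E\|G(z^s)\|^2\le4U^2+14/p\le V:=18U/p$ for all $s$.

The function
\[
W(z)=\tau H(b)+\eps\sum_{i,j}\mu_i\beta_j
\int_{x_{ij}(z^*)}^{x_{ij}(z)}\big(\phi(y)-D_{ij}^*\big)\,dy
\]
is convex, is at least $\tau H(b)$, vanishes on the translates of $z^*$,
and has gradient $-\E[G(z)]$. We follow \citet{sz}, with stepsize weights
as in \citet{lrz}. For $r\le t$, put
\[
q_s=\E[W(z^s)],\qquad \Gamma_r=\sum_{s=r}^t\gamma_{s+1},\qquad
Q_r=\frac1{\Gamma_r}\sum_{s=r}^t\gamma_{s+1}q_s.
\]
For any point $\zeta$ determined by $z^r$, expanding
$\|z^{s+1}-\zeta\|^2$ and summing over $r\le s\le t$ gives
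\[
Q_r-\E[W(\zeta)]\le\frac{\E\|z^r-\zeta\|^2}{2\Gamma_r}
+\frac{V\gamma_{r+1}}2.
\]
The translate of $z^*$ nearest to $z^r$ gives
$Q_r\le\delta_r/(2\Gamma_r)+V\gamma_{r+1}/2$. The choice $\zeta=z^r$
gives, for $r<t$,
\[
Q_{r+1}-Q_r=\frac{\gamma_{r+1}}{\Gamma_{r+1}}(Q_r-q_r)
\le\frac{V\gamma_{r+1}^2}{2\Gamma_{r+1}}.
\]
Take $n=\lfloor t/2\rfloor+1$. Since $s\gamma_s$ is nondecreasing,
$\gamma_n\le2\gamma_{t+1}$. Also $\Gamma_r\ge(t-r+1)\gamma_{t+1}$ and
$\sum_{l=1}^{t-n}1/l\le\log(2(t-n)+1)\le\log t$. With \eqref{sum}, we
obtain
\[
q_t=Q_t\le\frac{2\delta_n}{t\gamma_n}+V\gamma_{t+1}(1+2\log t)
\le\frac{12(2+\log t)+18U(1+2\log t)}{p\lambda t}.
\]
The claims follow from $\tau\,\E[\KL(\nu^*,\nu(b^t))]\le q_t$, $U\ge1$ and
$p/(\lambda U)=\eps\max\{1,pe^L\}$.
\end{proof}

\begin{rem}\label{rem:nocap}
By \eqref{A} and \eqref{moment}, $\E\|G\|^2\le6U/p+4\lambda A/p$. If
$\gamma\le B$, then $4\gamma\lambda/p\le4/e<2$, and so
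$\E[d(z+\gamma G)^2]\le d(z)^2-2\gamma\tau H(b)+6U\gamma^2/p$. The proof
of Theorem~\ref{thm2} then applies to the uncapped stepsize
$c_0\eps/\sqrt t$, with its bound multiplied by $U$. This gives
\eqref{printed2} for every $t\ge1$ when $\eps\max\{1,pe^L\}\ge3$.
\end{rem}

\end{document}
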